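# Online Quantile Regression Beyond the Classical Rate: Rough Densities, Varying Thresholds and Non-Identical Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conditional quantile curves of smoothness $m$ in $d$ variables are classically learned at the rate $T^{-m/(2m+d)}$. We show that this rate can be beaten at all interior levels simultaneously, without additive noise and with conditional densities that are continuous and bounded away from zero on their support. The gain comes from the roughness of those densities. We determine the minimax exponent as a function of the roughness, the smoothness along and across quantile levels, and the speed at which the sampling distributions converge. The exponent can jump as the smoothness across levels increases. A one-pass algorithm with a growing number of thresholds attains it up to logarithms, without knowing the densities.

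**Keywords:** quantile regression, online learning, varying thresholds, non-identical sampling, nonseparable models, minimax rates

**2020 MR Subject Classification:** 62G08, 62C20

## 1 Introduction

Quantile regression describes how the whole law of a response changes with the input. Hu, Xiang and Zhou [1] studied an online algorithm for it, based on a pinball loss with varying thresholds. Jiang [2] extended the analysis to the non-identical sampling model of [3, 4]. These works give upper bounds for one algorithm. Here we ask how fast the quantile curves can be learned at all, and what thresholds can contribute.

For curves of Hölder smoothness $m$ and conditional densities bounded above and below, the benchmark is $T^{-m/(2m+d)}$, up to logarithms [5, 6]. See [7] for kernel methods and [8] for online additive models. Combining quantile levels [9] or estimating the conditional score [10] improves the constant.

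Faster rates are known in two other situations. One is estimation of a boundary of the support [11, 12]. The other is regression with irregular additive noise independent of the input [13], for which adaptation to an unknown law has recently been studied in location and linear models [14, 15, 16]. The first concerns only the extreme level. In the second all quantile curves are parallel, which excludes the changes of shape that quantile regression is meant to detect.

We allow the shape to change. Suppose that the conditional density oscillates by about $t^a$ on every interval of length $t$, and that the quantile–quantile maps between conditional laws have smoothness $r$. For $a\le 1/2$ and identical sampling, our results give the minimax rate $T^{-\theta}$, up to logarithms, with

$$
\theta=\min\Big\{\frac12,\ \frac1{\nu+d/m}\Big\},\qquad
\nu=\begin{cases}2,&1<r\le 1+a,\\ 1+a,&1+a<r\le 1/(1-a),\\ 2a+1/r,&r>1/(1-a).\end{cases}\tag{1.1}
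$$

For example, take Brownian roughness $a=1/2$, together with $d=1$, $m=2$ and $r>3/2$. The rate is then $T^{-1/2}$ instead of $T^{-2/5}$. The theorems cover every $a\in(0,1)$, where further regimes appear, and non-identical sampling. To our knowledge, polynomial gains at all interior levels of such a non-additive model have not been obtained before.

The value $\nu=1+a$ has a simple origin. Consider a displacement $\delta$ on a window of responses of length $\ell$. Matching the fine pattern of the density gives information $\ell\delta^{2a}$ per observation. Counting observations between thresholds gives $\delta^2/\ell$. The least favourable window leaves $\delta^{1+a}$, and the algorithm uses both sources.

The matching step borrows the idea of iterative image registration [17] and of one-step estimation with an estimated score [18]. Hiding fine structure by a random choice of density is an idea also used in [14].

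Section 2 gives the model, the algorithm and the results. Section 3 proves the upper bound, and Section 4 proves the lower bounds.

## 2 Backgrounds and Algorithm

Let $\mathcal X=[0,1]^d$. The pairs $(x_t,y_t)$, $t\le T$, are independent, and $y_t$ has conditional law $\rho_x$ given $x_t=x$. Let $\rho_0$ have density $p$ on $[0,1]$, distribution function $F$ and quantiles $q_\tau$. Let $g(x,\cdot)$ be the increasing map that carries $\rho_0$ to $\rho_x$. The quantile functions are then

$$f_{\rho,\tau}(x)=g(x,q_\tau).$$

Equivalently, $y=g(x,\xi)$ with $\xi\sim p$ independent of $x$, as in Matzkin [19]. Both $g$ and $p$ are unknown.

For $\alpha>0$, the space $C^\alpha$ consists of functions with bounded derivatives up to order $\lceil\alpha\rceil-1$, those of highest order being Hölder with exponent $\alpha-\lceil\alpha\rceil+1$. Fix $m>0$, $r>1$, $a\in(0,1)$ and a large constant $A$. Put $\gamma=d/m$.

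**Definition 2.1** The class $\mathcal G$ is the convex set of functions $g:\mathcal X\times[0,1]\to\mathbb R$ such that, for all $x,z$,

$$g(0,z)=z,\quad \|g(\cdot,z)\|_{C^m}\le A,\quad \|g(x,\cdot)\|_{C^r}\le A,\quad \partial_zg(x,z)\ge 1/A .$$

The second condition is the usual smoothness of each quantile curve.

**Definition 2.2** The density $p$ is *$a$-rough* if $1/A\le p\le A$ and every interval $U\subset[0,1]$ of length $t>0$ satisfies

$$A^{-1}t^a\log^{-A}(e/t)\le \sup_Up-\inf_Up\le At^a\log^A(e/t).$$

Weierstrass-type series are examples (see Section 4.1). So is, almost surely for some $A$, the normalized exponential of a fractional Brownian motion of index $a$. This follows from its modulus of continuity and its small ball bound $\exp(-c\epsilon^{-1/a})$ [20], by Borel–Cantelli over dyadic intervals.

The rate is governed by two functions of the accuracy $\delta\in(0,1]$. Put $w_*=T^{-1/(1+2a)}$ and $\kappa=(4a-1)/(r-a)$. Define

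$$
I(\delta)=\begin{cases}\min\{\delta^{2a-2},\,w_*^{2a-2},\,T\delta^{\kappa}\},&r>1+a,\\ 1,&r\le1+a,\end{cases}
\qquad J(\delta)=\max\{1,\sqrt{I(\delta)},\delta^{1/r}I(\delta)\}.\tag{2.1}
$$

### 2.1 The Online Algorithm

Fix $\tau_0\in(0,1/2)$. For constants $c_0,C_0,C_1$ chosen in Section 3, set

$$K=(\log T)^{C_0},\quad L=(\log T)^{C_1},\quad n=\lfloor T/L\rfloor,\quad \delta_j=2^{-j}T^{-c_0},$$

$$Z_j=\Big[\frac{\tau_0}{2A}+\frac{3j}L,\ 1-\frac{\tau_0}{2A}-\frac{3j}L\Big].$$

The observations with $t>T/2$ are read in consecutive batches of size $n$. Each batch is used once.

Let $k$ be smooth, even and supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil r\rceil$. Put

$$W(z)=K^2k(K^2z)-k(z),\qquad V(z)=\int_{-\infty}^zW.$$

Both functions are supported in $[-1,1]$. For any kernel $R$, write $R_w=R(\cdot/w)/w$. In a partition of $\mathcal X$ into cubes, $Q_0$ denotes the cube containing $0$.

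**Definition 2.3** Given a target accuracy $\delta_*$, the algorithm runs as follows.

*Initialization.* Use cubes of side $h_0=1/\lceil(L/\delta_0)^{1/\min(m,1)}\rceil$. From one batch, form the empirical distribution function $\hat F_Q$ of the responses in each cube $Q$. Choose $\hat g\in\mathcal G$ within $\delta_0/2$ of $\hat F_Q^{-1}(\hat F_{Q_0}(z))$ on every $Q\times Z_0$. Put

$$\hat p(z)=\delta_0^{-1/2}\big[\hat F_{Q_0}(z+\delta_0^{1/2})-\hat F_{Q_0}(z)\big].$$

*Round $j=0,1,\dots$, performed while $\delta=\delta_j\ge\delta_*$.* Read three batches. Replace each response by its residual $e_t=\hat g(x_t,\cdot)^{-1}(y_t)$, clipped to $[0,1]$. Use cubes of side $h=1/\lceil L\delta^{-1/m}\rceil$. Let $\Delta^i_Q\varphi$ be the average of $\varphi(e_t)$ over the points of batch $i$ in $Q$, minus the same average for $Q_0$. Write $I=I(\delta)$.

(a) If $I<L^2$, put $\hat u(x,z)=\Delta^1_Q\mathbf 1_{(z,\infty)}/\hat p(z)$ for $x\in Q$.

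(b) If $I\ge L^2$, put

$$w=\operatorname{median}\{L\delta,\ w_*,\ \delta^{1/(r-a)}/L\},\qquad \ell=\max\{I^{-1/2},\ \delta^{1/r}/L\}.$$

Cover $Z_{j+1}$ by adjacent windows $U=[z_0,z_0+\ell)$. For each pair $Q,U$ define

$$\hat D(z)=\begin{cases}-\Delta_Q^1\mathbf 1_{(z_0,z]}/\hat p(z_0),& \ell>\delta^{1/r}/L,\\ 0,&\text{otherwise},\end{cases}$$

$$\hat B_i(v)=\frac1n\sum_{t\in\text{batch }i}W_w(e_t-v),\qquad \psi(e)=\int_U\hat B_2(v)\,V\Big(\frac{e-v}w\Big)dv .$$

On $Q\times U$ put

$$\hat u(x,z)=\hat D(z)+\frac{\Delta_Q^3\psi-\int_U\hat B_2\hat B_3\hat D}{\int_U\hat B_2\hat B_3}.\tag{2.2}$$

In either case, replace $\hat g$ by an element of $\mathcal G$ within $\delta/4$ of $\hat g+\hat u\,\partial_z\hat g$ on $\mathcal X\times Z_{j+1}$.

*Output.* Let $\hat q_\tau$ be the empirical $\tau$-quantile of the residuals in one further batch, and return $\hat f_\tau(x)=\hat g(x,\hat q_\tau)$. If any step is undefined, return zero.

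Step (a) uses the derivative of the pinball loss. In step (b), $\hat D$ counts observations between pairs of thresholds, while $\psi$ matches the pattern of the density. The output curves do not cross. The algorithm needs the class parameters and $T$, and it solves one convex feasibility problem per round. We make no claim about its running time.

### 2.2 Non-Identical Sampling

We use the convergence condition of [2, 3, 4], with a nondegenerate limit.

**Definition 2.4** Let $0<s\le1$ and $b>0$. The laws $\rho_{\mathcal X}^{(t)}$ of the inputs are *admissible* if there is a probability measure $\rho_{\mathcal X}$ with density at least $1/A$ such that

$$\|\rho^{(t)}_{\mathcal X}-\rho_{\mathcal X}\|_{(C^s(\mathcal X))^*}\le At^{-b}\qquad\text{for all }t.$$

Let $\mathcal P$ be the class of models with $g\in\mathcal G$, an $a$-rough density $p$ and admissible inputs. Identical sampling from $\rho_{\mathcal X}$ is admissible for every $b$.

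### 2.3 Learning Rates

Put $\theta_0=1/(2+\gamma)$, the classical exponent. If $r\le1+a$, let $\bar\theta=\theta_0$. If $r>1+a$, let $\bar\theta=\max\{\theta_0,\theta_1,\theta_2\}$, where $\gamma'=\gamma+1/r$ and

$$\theta_1=\min\Big\{\frac1{1+a+\gamma},\ \frac{2+a}{(1+2a)(2+\gamma)},\ \frac3{4+2\gamma+\kappa}\Big\},$$

$$\theta_2=\min\Big\{\frac1{2a+\gamma'},\ \frac{3}{(1+2a)(2+\gamma')},\ \frac2{2+\gamma'+\kappa}\Big\}.$$

Substitution in (2.1) shows that $\delta=T^{-\bar\theta}$ is the solution of

$$T\delta^{2+\gamma}J(\delta)=1.\tag{2.3}$$

Finally, put

$$\theta=\min\Big\{\frac12,\ \frac{bm}{d+s},\ \bar\theta\Big\}.$$

**Theorem 2.5** Run the algorithm with suitable constants and $\delta_*=L^{C_2}T^{-\theta}$. For all large $T$ and every model in $\mathcal P$, with probability at least $1-1/T$,

$$\sup_{\tau_0\le\tau\le1-\tau_0}\|\hat f_\tau-f_{\rho,\tau}\|_\infty\le(\log T)^C\,T^{-\theta}.$$

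All constants depend only on $m,r,a,d,s,b,A,\tau_0$.

**Theorem 2.6** Fix $\tau\in(0,1)$ and let $A$ be sufficiently large. There is $c>0$ such that, for all large $T$, every estimator $\hat f$, online or not, satisfies

$$\sup_{\mathcal P}\ \mathbb P\big(\|\hat f-f_{\rho,\tau}\|_\infty\ge cT^{-\theta}\big)\ge1/3 .$$

For i.i.d. uniform inputs the same holds with $\min\{1/2,\bar\theta\}$ in place of $\theta$.

Thus non-identical sampling leaves the exponent unchanged exactly when $b\ge\frac{d+s}m\min\{1/2,\bar\theta\}$.

**Corollary 2.7** Under identical sampling, the minimax exponent exceeds $m/(2m+d)$ if and only if

$$r>a+\max\Big\{1,\ \frac{(4a-1)m}{2m+d}\Big\}.$$

For $a\le1/2$ the exponent is given by (1.1).

The algorithms of [1, 2] learn from $y_t$ only its position relative to the two thresholds $f_t(x_t)\pm\epsilon_t$. More generally, an *$N$-threshold rule* sees $x_t$, chooses $N$ thresholds from $x_t$ and its past information, and is told only which of the resulting intervals contains $y_t$.

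**Proposition 2.8** Fix $N$. For $N$-threshold rules and i.i.d. uniform inputs, the lower bound of Theorem 2.6 holds with exponent $1/(\min\{2,1+2a\}+\gamma)$.

For $a\ge1/2$, therefore, no choice of kernel, step sizes, regularization or thresholds lets those algorithms beat the classical rate on $\mathcal P$.

## 3 Error Decomposition and Technical Estimates

We use three standard facts about Hölder spaces.

* **(H1)** Let $\alpha>1$. If $|\varphi|\le\delta\le1$ and $\|\varphi\|_{C^\alpha}\le C$ on a cube of size comparable to one, then $|\nabla\varphi|\le C'\delta^{1-1/\alpha}$.
* **(H2)** We have $\|\varphi_1\varphi_2\|_{C^\alpha}\le C(\|\varphi_1\|_\infty\|\varphi_2\|_{C^\alpha}+\|\varphi_2\|_\infty\|\varphi_1\|_{C^\alpha})$. Also $\|1/\varphi\|_{C^\alpha}\le C\|\varphi\|_{C^\alpha}$ when $1/2\le\varphi\le2$.
* **(H3)** For $r>1$, boundedness in $C^r$ is preserved by composition, by inversion when the derivative is bounded below, and by passing from a vector field to its time-one flow.

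In this section $X\lesssim Y$ means $X\le(\log T)^CY$. The symbol $o_*(Y)$ denotes a quantity whose absolute value is $\lesssim L^{-c}Y$. Here $C$ and $c>0$ do not depend on $C_1$. We choose $C_1$ last, so large that each of the finitely many $o_*(1)$ bounds below tends to zero.

There are $O(\log T)$ rounds. Hence the batches fit in the sample, and the intervals $Z_j$ shrink by $o(1)$ in total.

The induction hypothesis at the start of round $j$ is

$$\hat g\in\mathcal G,\qquad |\hat g-g|\le\delta=\delta_j\ \text{ on }\mathcal X\times Z_j,\qquad \hat p-p=o_*(1)\ \text{ on }Z_0.\tag{3.1}$$

Under (3.1), define the displacement $u$ on $\mathcal X\times Z_j$ by

$$g(x,z-u(x,z))=\hat g(x,z).$$

We will show that $g-\hat g=u\,\partial_z\hat g+o_*(\delta)$ and that $\hat u-u=o_*(\delta)$.

### 3.1 Effect of Non-Identical Sampling

**Lemma 3.1** Suppose $h^{d+s}\ge LT^{-b}$ and $nh^d\ge L$. With probability at least $1-T^{-3}$, a batch has at least $cnh^d$ points in every cube of the partition with side $h$.

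**Proof** Take a tent function with values in $[0,1]$, supported in $Q$, with integral at least $ch^d$ and $C^s$ norm at most $Ch^{-s}$. For $t>T/2$, admissibility gives

$$\rho_{\mathcal X}^{(t)}(Q)\ge ch^d/A-Ch^{-s}T^{-b}\ge c'h^d.$$

Apply Chernoff's inequality and a union bound. ∎

### 3.2 One-Round Analysis

**Lemma 3.2** Under (3.1), the following hold on $\mathcal X\times Z_j$.

(i) $u(0,\cdot)=0$, $|u|\le A\delta$, $\|u(x,\cdot)\|_{C^r}\le C$ and $|\partial_zu|\le C\delta^{1-1/r}$.

(ii) $g-\hat g=u\,\partial_z\hat g+o_*(\delta)$.

(iii) $u(x,z)-u(x',z)=o_*(\delta)$ when $x,x'$ lie in one cube.

(iv) Given $x$, the residual has density at most $2A$ on $Z_j$, and

$$\big|\mathbb P(e\le z\mid x)-F(z)+p(z)u(x,z)\big|\lesssim\delta^{1+a}.$$

**Proof** The bound $\partial_zg\ge1/A$ shows that $u$ exists and that $|u|\le A\delta$. The rest of (i) follows from $g(0,z)=\hat g(0,z)=z$, (H3) and (H1).

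By the mean value theorem, $g-\hat g=u\,\partial_zg(x,z')$ with $|z'-z|\le A\delta$. Hölder continuity and (H1) give

$$|\partial_zg(x,z')-\partial_z\hat g(x,z)|\le C\big(\delta^{\min(r-1,1)}+\delta^{1-1/r}\big).$$

Since $\delta\le T^{-c_0}$, this proves (ii).

On a cube, $(g-\hat g)(\cdot,z)$ oscillates by at most $C\delta(h\delta^{-1/m})^{\min(m,1)}=o_*(\delta)$, where we use (H1) if $m>1$. Applying (H1) to $\hat g(x,\cdot)-\hat g(x',\cdot)$ shows that $\partial_z\hat g(\cdot,z)$ oscillates by at most $Ch^{\min(m,1)(1-1/r)}$. Now (iii) follows from (ii).

Finally, $\mathbb P(e\le z\mid x)=F(z-u(x,z))$. This gives (iv), by (i) and Definition 2.2. ∎

In case (b) we have $r>1+a$. For large $T$ this implies

$$L\delta\le w\le\delta^{1/(r-a)}/L\le\delta^{1/r}/L\le\ell\le1/L.\tag{3.2}$$

In particular, the $w$-neighbourhood of every window lies in $Z_j$. The pattern to be matched is

$$B(v)=\int W_w(z-v)p(z)\,dz.$$

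**Lemma 3.3** Let $C_0=(2A+1)/\min(a,1-a)$. On every window $U$ we have $|B|\lesssim w^a$ and $\int_UB^2\gtrsim\ell w^{2a}$.

**Proof** Since $W$ and $W'$ have integral zero, $|B|\lesssim w^a$ and $|B'|\lesssim w^{a-1}$. Write $B=p*k_{w/K^2}-p*k_w$. On an interval of length $w/K$, the oscillation of $p$ is at least $c(w/K)^a(\log T)^{-A}$. Moreover,

$$|p*k_{w/K^2}-p|\le C(w/K^2)^a(\log T)^A,\qquad |(p*k_w)'|\le Cw^{a-1}(\log T)^A.$$

Relative to the oscillation of $p$, these two terms contribute at most $C(\log T)^{2A}(K^{-a}+K^{a-1})\to0$. So $|B|\gtrsim w^a$ at some point of the interval. By the bound on $B'$, the integral of $B^2$ over the interval is $\gtrsim w^{2a+1}$. The window contains at least $\ell/w$ disjoint such intervals. ∎

The next lemma says that a smooth displacement translates the pattern and distorts it only negligibly. This is where $r>1+a$ is needed.

**Lemma 3.4** Under (3.1), uniformly in $x\in\mathcal X$ and $v\in U$,

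$$\mathbb E\Big[V\Big(\frac{e-v}w\Big)\Bigm|x\Big]-\mathbb E\,V\Big(\frac{\xi-v}w\Big)=B(v)u(x,v)+o_*(\delta w^a),\tag{3.3}$$

$$\mathbb E[W_w(e-v)\mid x]=B(v)+o_*(w^a).\tag{3.4}$$

**Proof** Fix $x$ and let $R$ be $W$ or $W'$. Both annihilate polynomials of degree at most $\lceil r\rceil$. Decompose

$$p(z)u(z)=u(v)p(z)+p(v)[u(z)-u(v)]+[p(z)-p(v)][u(z)-u(v)].$$

Integrate against $R_w(z-v)$. The second term contributes $\lesssim w^r$, by Taylor's formula. The third contributes $\lesssim w^{1+a}\delta^{1-1/r}$. Together with Lemma 3.2(iv), this gives

$$\Big|\int R_w(z-v)\big[F(z)-\mathbb P(e\le z\mid x)-u(v)p(z)\big]dz\Big|\lesssim\delta^{1+a}+w^r+w^{1+a}\delta^{1-1/r}.$$

By (3.2), the right side is $o_*(\delta w^a)$. For $R=W$, integration by parts gives (3.3). For $R=W'$, it shows that the error in (3.4) is $\lesssim\delta w^{a-1}\le w^a/L$. ∎

### 3.3 Bounding the Sample Error

We first record two properties of (2.1). Every power of $\delta$ that occurs in $\delta^{2+\gamma}J(\delta)$ has exponent at least $\gamma$. So (2.3) implies

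$$T\delta^{2+\gamma}J(\delta)\ge L^{\gamma C_2}\qquad\text{for }\delta\ge\delta_*.\tag{3.5}$$

Next, if $r>1+a$ and $\delta\ge T^{-1/2}$, then

$$I(\delta)=\min\{\bar w^{2a-2},T\bar w^{4a-1}\},\qquad \bar w=\operatorname{median}\{\delta,w_*,\delta^{1/(r-a)}\}.\tag{3.6}$$

Indeed, the two functions of $\bar w$ cross at $w_*$. The first decreases, and the second increases when $a>1/4$, which proves (3.6) in that case. When $a\le1/4$, both sides equal $\delta^{2a-2}$.

**Proposition 3.5** Let $C_2$ be large. Conditionally on any past for which (3.1) holds, with probability at least $1-T^{-2}$,

$$\hat u-u=o_*(\delta)\quad\text{uniformly on }\mathcal X\times Z_{j+1}.$$

**Proof** We have $\delta^2J(\delta)\le1$ and $\theta\le bm/(d+s)$. By (3.5) and $\delta\ge\delta_*$, Lemma 3.1 applies to the three batches. Condition on their inputs, so that the residuals are independent.

Each deviation bound below can be given failure probability $T^{-C}$ for any fixed $C$, and only polynomially many are needed. Uniformity in $z$ or $v$ follows from a grid of mesh $T^{-3}$, by monotonicity or Lipschitz continuity.

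*Case (a).* Here $J(\delta)\le L^2$, so (3.5) gives $(nh^d)^{-1/2}=o_*(\delta)$. Lemma 3.2 and Hoeffding's inequality yield

$$\Delta^1_Q\mathbf 1_{(z,\infty)}=p(z)u(x,z)+o_*(\delta).$$

Divide by $\hat p(z)$.

*Case (b).* Put $\sigma=w^a+(nw)^{-1/2}$ and $I_w=w^{4a-2}/\sigma^2$. The width $w$ is within a factor $L$ of $\bar w$. By (3.6), $I_w$ is therefore within a factor $L^C$ of $I$. Also $\ell I\ge J(\delta)/L$. For large $C_2$, (3.5) gives

$$nh^d\ell\,\delta^2\min\{I,I_w\}\ge L.\tag{3.7}$$

Since $\delta^2I\le1$, this implies $nh^d\ell\ge L$.

We use Bernstein's inequality in the following form, which relies on the density bound in Lemma 3.2(iv):

$(*)$ Let $\varphi$ vanish outside a subinterval of $Z_j$ of length at most $3\lambda$. An average of $N\ge1/\lambda$ values $\varphi(e_t)$ deviates from its mean by $\lesssim\|\varphi\|_\infty\sqrt{\lambda/N}$.

Fix $Q$, $U$ and $x\in Q$.

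*Step 1: the thresholds.* We claim that

$$\hat D(z)=u(x,z)-u(x,z_0)+o_*(\delta)\qquad\text{on }U.\tag{3.8}$$

If $\ell=\delta^{1/r}/L$, then $\hat D=0$ and the claim follows from Lemma 3.2(i). Otherwise $\ell=I^{-1/2}$. By Lemma 3.2, the mean of $-\Delta_Q^1\mathbf 1_{(z_0,z]}$ is

$$p(z)u(x,z)-p(z_0)u(x,z_0)+o_*(\delta).$$

By $(*)$ and (3.7), its fluctuation is $\lesssim\sqrt{\ell/(nh^d)}=(nh^d\ell I)^{-1/2}=o_*(\delta)$. Since $p(z)/\hat p(z_0)=1+o_*(1)$ on $U$, the claim follows. From now on condition also on batch 1.

*Step 2: the weights.* For $i=2,3$, let $B_i$ be the conditional mean of $\hat B_i$. By (3.4), $B_i=B+o_*(w^a)$. Since $nw\ge1$, $(*)$ with $\lambda=w$ gives $\sup_U|\hat B_2|\lesssim\sigma$. For $\varphi$ independent of the responses in batch $i$, $(*)$ with $\lambda=\ell$ gives

$$\Big|\int_U(\hat B_i-B_i)\varphi\Big|\lesssim\|\varphi\|_\infty\sqrt{\ell/n}.\tag{3.9}$$

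Now let $\varphi$ be $1$ or $\hat D/\delta$. Apply (3.9) first to batch 3 and the function $\hat B_2\varphi$, and then to batch 2 and the function $B_3\varphi$. The total deviation is $\lesssim\sigma\sqrt{\ell/n}$. Its ratio to $\ell w^{2a}$ is $(n\ell w^2I_w)^{-1/2}=o_*(1)$, by (3.7). Hence

$$\int_U\hat B_2\hat B_3\varphi=\int_UB^2\varphi+o_*(\ell w^{2a}).\tag{3.10}$$

This holds even when $w<w_*$, where $\hat B_2$ is not a pointwise consistent estimate of $B$.

*Step 3: the matching statistic.* Given batch 2, the mean of $\Delta_Q^3\psi$ is $\int_U\hat B_2\varphi_Q$, where $\varphi_Q$ does not depend on batch 2. By (3.3) and Lemma 3.2(i), (iii),

$$\varphi_Q(v)=B(v)u(x,v)+o_*(\delta w^a).$$

By (3.9), this mean equals $\int_UB^2u(x,\cdot)+o_*(\delta\ell w^{2a})$.

Next, $\|\psi\|_\infty\lesssim w\sigma$, and $\psi$ vanishes outside the $w$-neighbourhood of $U$. By $(*)$, the fluctuation of $\Delta^3_Q\psi$ is

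$$\lesssim w\sigma\sqrt{\frac{\ell}{nh^d}}=\frac{\delta\ell w^{2a}}{\sqrt{nh^d\ell\delta^2I_w}}=o_*(\delta\ell w^{2a}).$$

*Step 4: combination.* By Step 3, (3.10) and (3.8), the numerator in (2.2) equals

$$\int_UB^2\,[u(x,\cdot)-\hat D]+o_*(\delta\ell w^{2a})=u(x,z_0)\int_UB^2+o_*(\delta\ell w^{2a}).$$

By (3.10) and Lemma 3.3, the fraction in (2.2) is then $u(x,z_0)+o_*(\delta)$. Adding (3.8) completes the proof. ∎

### 3.4 Estimating the Total Error

**Proof of Theorem 2.5** Choose $c_0$ so small that $h_0^{d+s}\ge T^{-b/2}$ and $nh_0^d\delta_0^2\ge T^{1/2}$ for large $T$. The conditional densities lie between $A^{-2}$ and $A^2$ on their supports, which are intervals. On an initial cube, $g(\cdot,z)$ oscillates by $o_*(\delta_0)$.

By Lemma 3.1 and Hoeffding's inequality, $\hat F_Q$ is therefore uniformly within $o_*(\delta_0)$ of the distribution function of every $\rho_x$ with $x\in Q$. It follows that

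$$\hat F_Q^{-1}\circ\hat F_{Q_0}=g(x,\cdot)+o_*(\delta_0),\qquad |\hat p-p|\lesssim\delta_0^{a/2}\qquad\text{on }Z_0.$$

Thus $g$ itself is feasible in the initialization, and (3.1) holds for $j=0$.

Suppose (3.1) holds in round $j$. By Lemma 3.2(ii) and Proposition 3.5, the function $\hat g+\hat u\,\partial_z\hat g$ is within $\delta/4$ of $g$ on $\mathcal X\times Z_{j+1}$. So $g$ is feasible, and every feasible choice is within $\delta/2$ of $g$. This is (3.1) for $j+1$.

The final accuracy is some $\delta<\delta_*$. By Lemma 3.2(iv) and Hoeffding's inequality, the empirical distribution function of the last residuals differs from $F$ by $\lesssim\delta+n^{-1/2}$ on the final interval. For $\tau\in[\tau_0,1-\tau_0]$, the points $q_\tau$ lie in $[\tau_0/A,1-\tau_0/A]$, at a fixed distance from the ends of that interval. Since $p\ge1/A$, we obtain $|\hat q_\tau-q_\tau|\lesssim\delta+n^{-1/2}$ uniformly in $\tau$. Finally,

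$$|\hat f_\tau(x)-f_{\rho,\tau}(x)|\le\delta+A|\hat q_\tau-q_\tau|\le(\log T)^CT^{-\theta}.$$

The failure probabilities add up to less than $1/T$. ∎

## 4 Lower Bounds

We use Le Cam's method. Suppose two mixtures of models have squared Hellinger distance $\int(\sqrt{dP_0}-\sqrt{dP_1})^2\le1/16$, or Kullback–Leibler divergence at most $1/16$. Then every test errs with probability at least $1/3$ under one of them.

Below, $c$ is a small constant, and $C$ does not depend on $c$ or $T$. The inputs are i.i.d. uniform unless stated otherwise.

Fix a smooth function $\eta$ supported in $(0,1)^d$, with $\int\eta=0$ and $\max\eta=\max|\eta|=1$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one near zero and vanishes for $|z|\ge\min(\tau,1-\tau)/2$.

### 4.1 A Family of Rough Densities

Let $\phi$ be smooth and supported in $(0,1)$, with $\int\phi=0$, $\max\phi=1$ and $\min\phi=-1$. For a large integer $M$, put $w_j=M^{-j}$ and

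$$p_\zeta(z)=1+\sum_{j\ge1}w_j^a\sum_{i=0}^{M^j-1}\zeta_{ji}\,\phi(z/w_j-i),\qquad\zeta_{ji}=\pm1.$$

**Lemma 4.1** For large $M$, every $p_\zeta$ is a density with values in $[1/2,3/2]$. Its oscillation on any interval of length $t$ lies between $t^a/C$ and $Ct^a$.

**Proof** Take $M$ so large that $\sum_jw_j^a\le1/2$. The upper bound on the oscillation follows from $\sum_jw_j^a\min\{2,Ct/w_j\}\le Ct^a$.

The interval contains a complete block of some level $j$ with $w_j\ge t/(2M)$. On this block, level $j$ oscillates by $2w_j^a$. The other levels together oscillate by at most

$$w_j^a\sum_{l\ge1}\big(\|\phi'\|_\infty M^{-l(1-a)}+2M^{-la}\big),$$

which is at most $w_j^a$ for large $M$. ∎

### 4.2 The Main Construction

**Proposition 4.2** If $r>1+a$ and $\bar\theta\le1/2$, the lower bound of Theorem 2.6 holds with exponent $\bar\theta$.

**Proof** Put $\delta=T^{-\bar\theta}$, $I=I(\delta)$, $h=\delta^{1/m}$, and

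$$w_+=\delta^{1/(r-a)},\qquad\ell=\min\{1,\max\{I^{-1/2},\delta^{1/r}\}\}.$$

Then $\delta\le w_+\le\ell$ and $1/\ell+\ell I\le2J(\delta)$. By (2.3),

$$Th^d\delta^2(1/\ell+\ell I)\le2.\tag{4.1}$$

*The two mixtures.* Give the sign $+1$ to all terms with $w_j>w_+$. Let $p_+$ be $1$ plus the sum of these terms, and let $q$ be its $\tau$-quantile. The remaining signs are independent and uniform. Let $\Gamma_\lambda$ be the flow of the smooth vector field

$$Y(z)=\frac{\chi((z-q)/\ell)}{p_+(z)}.$$

With the same random density $p_\zeta$, we compare

$$g_0(x,z)=z\qquad\text{and}\qquad g_1(x,z)=\Gamma_{c\delta\eta(x/h)}(z).$$

The factor $1/p_+$ lets the flow move mass while, to first order, leaving the coarse pattern in place.

*Membership in $\mathcal G$.* For $\alpha>a$ we have $\|p_+\|_{C^\alpha}\le C_\alpha w_+^{a-\alpha}$. By (H2),

$$\|Y\|_{C^r}\le C(\ell^{-r}+w_+^{a-r})\le C/\delta,\qquad |Y'|\le C(1/\ell+\delta^{a-1}),\qquad |Y^{(l)}|\le C_l\delta^{-l}.$$

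By (H3), $g_1(x,\cdot)$ is bounded in $C^r$, and $\partial_zg_1\ge1/2$ for small $c$.

The function $\lambda\mapsto(\Gamma_{\delta\lambda}(z)-z)/\delta$ solves $y'=Y(z+\delta y)$. Its derivatives of each order are therefore bounded on $[-1,1]$. Hence $\|g_1(\cdot,z)\|_{C^m}\le1+C\delta h^{-m}\le C$. Also $g_1(0,z)=z$. Thus $g_1\in\mathcal G$.

*Separation.* For all signs, $|q_\tau-q|\le Cw_+^{1+a}=o(\ell)$, and $\delta=o(\ell)$. Choose $x^*$ with $\eta(x^*/h)=1$. The difference $f_{\rho,\tau}(x^*)-f_{\rho,\tau}(0)$ is zero under $g_0$ and at least $2c\delta/3$ under $g_1$. An estimator with error below $c\delta/6$ would distinguish the two. It remains to show that the mixtures are close.

*Case $\delta\ge w_*$.* Here $I=\delta^{2a-2}$, by (3.6). Fix the signs. The two conditional densities differ only when $x\in(0,h)^d$, and only on an interval of length at most $\ell$. There they differ by at most

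$$C\big((c\delta)^a+c\delta\|Y'\|_\infty\big)\le Cc^a(\delta^a+\delta/\ell).$$

The squared Hellinger distance between the samples is thus at most $Cc^{2a}Th^d\delta^2(\ell I+1/\ell)$. By (4.1) this is at most $1/16$ for small $c$. By convexity, the same bound holds for the mixtures.

*Case $\delta<w_*$.* Since $\delta\ge T^{-1/2}$, we have $a>1/2$. Truncate the series for $p_\zeta$ at a finite level, so that all densities are smooth. Our bounds will not depend on that level, and they pass to the limit by convergence in total variation.

Let $\Lambda(z_1,\dots,z_T)=\mathbb E_\zeta\prod_tp_\zeta(z_t)$. Join the mixtures by the path

$$y_t=\Gamma_{\lambda c\delta\eta(x_t/h)}(\xi_t),\qquad 0\le\lambda\le1,$$

where $(\xi_t)\sim\Lambda$ is independent of the inputs. Because $\Gamma$ is a flow, the Fisher information $\mathcal I$ of this path does not depend on $\lambda$. The squared Hellinger distance between its ends is at most $\mathcal I/4$.

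By the continuity equation, the score at $\lambda=0$ is

$$-c\delta\sum_t\eta(x_t/h)S_t,\qquad S_t=\frac{\partial_{z_t}\big(Y(z_t)\Lambda\big)}{\Lambda}(\xi_1,\dots,\xi_T).$$

The factors $\eta(x_t/h)$ are independent, centered and independent of the $S_t$. So all cross terms vanish, and exchangeability gives

$$\mathcal I\le c^2\delta^2Th^d\,\mathbb ES_1^2,\qquad \mathbb ES_1^2=\mathbb E\int\frac{((Y\tilde p)')^2}{\tilde p}.\tag{4.2}$$

Here $\tilde p=\mathbb E[p_\zeta\mid\xi_2,\dots,\xi_T]\ge1/2$.

Write $\tilde p=p_++\tilde p_-$. The function $\tilde p_-$ is the series over $w_j\le w_+$, with each sign replaced by its posterior mean $\tilde\zeta_{ji}$. Revealing all the other signs can only increase $\mathbb E\tilde\zeta_{ji}^2$. Given those signs, let $P_\pm$ be the two possible densities of $(\xi_2,\dots,\xi_T)$. The second moment of the posterior mean is then

$$\int\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\int\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le CTw_j^{1+2a}.$$

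It is also at most one. At each $z$, at most one term of each level is nonzero. Minkowski's inequality therefore gives

$$\big(\mathbb E\,\tilde p_-'(z)^2\big)^{1/2}+\frac{\big(\mathbb E\,\tilde p_-(z)^2\big)^{1/2}}{w_+}\le C\sum_{w_j\le w_+}\min\big\{w_j^{a-1},\sqrt T\,w_j^{2a-1/2}\big\}\le C\sqrt I .$$

The last step uses (3.6) and the geometric decay of the summands on both sides of $w_*$.

Now $Y\tilde p=\chi((\cdot-q)/\ell)\,(1+\tilde p_-/p_+)$ and $|p_+'|\le C/w_+$. It follows that

$$\mathbb ES_1^2\le C(1/\ell+\ell I).$$

By (4.1) and (4.2), $\mathcal I\le Cc^2$. A small $c$ completes the proof. ∎

### 4.3 Remaining Proofs

**Proof of Theorem 2.6** Fix $p=p_\zeta$. Besides Proposition 4.2, three comparisons are needed.

*The rate $T^{-1/2}$.* Take $g(x,z)=z$, and compare $p$ with $p(z)+cT^{-1/2}(z-1/2)$. Both densities are $a$-rough for large $T$. Their $\tau$-quantiles differ by at least $c'T^{-1/2}$. The squared Hellinger distance between the samples is at most $Cc^2$.

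*The rate $T^{-\theta_0}$ when $r\le1+a$.* In this case a map in $\mathcal G$ can erase the roughness. Let $\omega:\mathcal X\to[0,1]$ be smooth, with $\omega(0)=0$ and $\omega=1$ on $[1/2,1]^d$. Put $\delta=T^{-\theta_0}$, $h=\delta^{1/m}$ and $x^\circ=(1/2,\dots,1/2)$. Compare

$$g_0=(1-\omega(x))z+\omega(x)F(z),\qquad g_1=g_0+c\delta\,\eta\Big(\frac{x-x^\circ}h\Big)\chi(F(z)-\tau).$$

Since $F\in C^{1+a}\subset C^r$, both maps belong to $\mathcal G$. Their $\tau$-quantile functions are $c\delta$ apart. On the cube where they differ, the first conditional law is uniform on $[0,1]$, and the second has density $1+O(c\delta)$ on $[0,1]$. The squared Hellinger distance is at most $Cc^2Th^d\delta^2=Cc^2$.

*The rate $T^{-bm/(d+s)}$.* Let $h^{d+s}=cT^{-b}$. For $t\le T$, obtain $\rho_{\mathcal X}^{(t)}$ from the uniform law by moving the mass of $(0,h)^d$ to the origin. For $t>T$, keep the uniform law. The change has $(C^s)^*$ norm at most $Ch^{d+s}$, so the inputs are admissible. The maps $z$ and $z+ch^m\eta(x/h)$ belong to $\mathcal G$ and generate the same data. Their quantile functions are $ch^m$ apart.

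The largest of the applicable bounds has exponent $\theta$. Only the last comparison uses non-identical sampling. ∎

**Proof of Corollary 2.7** By Theorem 2.5 with large $b$ and Theorem 2.6, the exponent is $\min\{1/2,\bar\theta\}$. Since $\theta_0<1/2$, (2.3) shows that it exceeds $\theta_0$ exactly when $I(T^{-\theta_0})>1$. By (2.1), this means $r>1+a$ and $\kappa\theta_0<1$, which is the stated condition.

If $a\le1/2$ and $r>1+a$, then (3.6) gives $I(\delta)=\delta^{2a-2}$ for $\delta\ge T^{-1/2}$. Hence $\delta^2J(\delta)=\delta^{\min\{1+a,\,2a+1/r\}}$, which yields (1.1). ∎

**Proof of Proposition 2.8** Put $\mu=\min\{2,1+2a\}$, $\delta=T^{-1/(\mu+\gamma)}$ and $h=\delta^{1/m}$. Fix $p=p_\zeta$. Compare $g_0(x,z)=z$ with the map $g_1(x,\cdot)$ whose inverse is $y-v(y)$, where

$$v(y)=c\delta\,\eta(x/h)\,\chi(y-q_\tau).$$

The map $g_1$ is a fixed smooth function of $(c\delta\eta(x/h),z)$ and belongs to $\mathcal G$. The two quantile functions are $c\delta$ apart. The conditional distribution functions differ by

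$$E(y)=F(y)-F(y-v(y))=v(y)\int_0^1p(y-\lambda v(y))\,d\lambda.$$

Thus $\|E\|_{C^a}\le Cc\delta$ and $|E'|\le C(c\delta)^a$. Under $g_0$, an interval of length $t$ in $[0,1]$ has probability at least $t/2$. Its contribution to the $\chi^2$ divergence is therefore at most

$$C\min\{(c\delta)^2t^{2a-1},\ (c\delta)^{2a}t\}\le C(c\delta)^\mu.$$

This holds for every choice of thresholds, and the divergence vanishes unless $x\in(0,h)^d$. By the chain rule, the Kullback–Leibler divergence between the laws of everything the rule observes is at most

$$C(N+1)\,Th^d(c\delta)^\mu=C(N+1)c^\mu.$$

A small $c$ completes the proof. ∎
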